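\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\bj}{\boldsymbol j}
\DeclareMathOperator{\supp}{supp}

\title{Outlier-resilient state estimation for multi-output linear systems:
randomized NP-hardness far below the identifiability limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the state of a linear time-invariant system can be
estimated efficiently whenever sparse measurement outliers leave it
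identifiable. The outliers occur at worst-case instants, and the numbers of
states and outputs may grow. Unless $\mathrm{NP}=\mathrm{RP}$, the answer is
negative. For every fixed $\varepsilon\in(0,1/4)$, no polynomial-time
estimator can always halve the initial error when a fraction $\varepsilon$ of
each horizon is corrupted. This holds with an exact model and no noise, and
for systems on which exhaustive search handles every fraction below
$1/2-\varepsilon$ with a noise gain at most linear in the state dimension
$n_x$. It follows that the truncated-quadratic moving horizon cost is hard to
approximate within any constant factor, even when the state is identifiable.
Under the randomized exponential time hypothesis, each polynomial-time
estimator already fails at a fraction $n_x^{-c}$, where $c>0$ depends on the
estimator. Finally, unlimited offline design does not provide polynomial-size
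estimators, unless every injective Boolean circuit has an inverse of
quasi-polynomial size.
\end{abstract}

\section{Introduction}

Moving horizon estimation (MHE) reconstructs the state of a system by fitting
a trajectory to recent measurements~\cite{rao}. The trajectories may come from
a model or directly from offline data~\cite{wolff}. For linear systems and
quadratic losses, the fit is a convex problem and is solved efficiently.

A quadratic loss offers no protection against outliers. Yao, Huang, Li and
Yin~\cite{yao} therefore truncate it. They prove a local error bound that
depends on the number $n_o$ of outliers in a horizon of length $L$, but not on
their magnitudes. Their analysis concerns the global minimizer of a nonconvex
cost, whereas their simulations use a local solver. This leaves a question
that concerns all resilient estimators: if the measurements determine the
state despite the outliers, can some efficient method find it?

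Existing results on this question fall into two categories. The first
constructs tractable estimators under additional conditions. One can leave out
suspected samples in turn~\cite{alessandri}, at a cost that grows
combinatorially with their number. Convex losses are resilient when the number
of outliers is below a threshold determined by the system and the
loss~\cite{kircher}. If the corrupted instants are \emph{random}, a
polynomial-time method handles a corruption probability of $0.49$ for
uniformly stable, completely observable systems~\cite{chen}.

The second category proves hardness. Minimizing the number of violated linear
equations is hard to approximate~\cite{abss}, as is truncated least
squares~\cite{antonante}. State reconstruction under sensor attacks is
NP-hard~\cite{mao}, and robust subspace recovery is hard under the small-set
expansion hypothesis~\cite{hardt}. These results do not restrict the instances
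to those with enough redundancy to correct every admissible outlier pattern.
Yet a resilient design starts from exactly this redundancy~\cite{fawzi}. In
coding terms, the relevant case has fewer errors than half the minimum
distance. Its complexity was raised in~\cite{vardy}, and the classical
reduction in~\cite{dms} needs a fraction of the distance above one half. To
our knowledge, no NP-hardness result for state estimation covers the
identifiable case.

In this paper, we show that the identifiable case is hard even when the
redundancy is close to the largest possible. The systems have many outputs,
and the outlier instants are worst-case, as in~\cite{yao}. We prove three
results.
\begin{enumerate}
\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator handles a
fixed outlier fraction $\varepsilon$ on all well-conditioned systems that
tolerate every fraction below $1/2-\varepsilon$ (Theorem~\ref{thm:np}). For
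example, $1\%$ of outliers is intractable on systems that tolerate $48\%$.
\item Under the randomized exponential time hypothesis, each polynomial-time
estimator fails at a fraction $n_x^{-c}$ for some $c>0$, on systems whose
tolerated fraction tends to $1/2$ (Theorem~\ref{thm:eth}). On these systems,
an elementary method handles a fraction of order $1/n_x$ in the absence of
noise.
\item Estimating the state of one fixed system is as hard as inverting any
given injective circuit, up to quasi-polynomial overhead
(Theorem~\ref{thm:fixed}). This holds however much effort is spent offline.
\end{enumerate}

The proofs build on several known ideas. Measuring the rank of a matrix by its
sparsity in a code comes from~\cite{austrin,bglr}, and~\cite{bglr} uses
kernels of random matrices to do this over the reals. That low-rank moment
matrices are superpositions of points is the principle behind flat
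extensions~\cite{curto}; related arguments appear in hardness proofs
in~\cite{khotsaket,grt}. Hardness under a uniqueness promise is known for
lattices in $\ell_p$-norms with $p>2$~\cite{hecht}. Our main step is
Proposition~\ref{prop:gap}. It bounds from below the output response of
\emph{every} state error, while the true state remains hidden by a few
outliers.

Section~\ref{sec:prelim} states the estimation problem. Section~\ref{sec:main}
constructs the hard systems and gives the results, and Section~\ref{sec:case}
applies them to integer factorization. Section~\ref{sec:conclusion} closes
with open questions. The longer proofs are in the appendices.

\section{Preliminaries and problem formulation}\label{sec:prelim}

\subsection{Notation}

$\Z_{[a,b]}$ is the set of integers between $a$ and $b$, and
$[M]:=\Z_{[1,M]}$. The norm $\|\cdot\|$ is the maximum norm, and $\|\cdot\|_2$
is the Euclidean norm. For $\varphi\in\R^M$ and $J\subseteq[M]$, $\varphi_J$
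is the subvector indexed by $J$, $J^c:=[M]\setminus J$, and $\supp\varphi$ is
the set of nonzero coordinates. We write $z^S:=\prod_{j\in S}z_j$. For a
polynomial $g$, $|g|_1$ is the sum of the absolute values of its coefficients.
A bound is quasi-polynomial in $n$ if it has the form $2^{(\log n)^{O(1)}}$.

\subsection{Linear system and its tolerance to outliers}

We study the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad \tilde y_k=Cx_k+v_k+o_k,
\end{equation}
with state $x_k\in\R^{n_x}$, known input $u_k$, measurement $\tilde y_k$,
noise $v_k$, and outlier $o_k$. The response to the input can be subtracted,
so we take $u_k=0$ online. As in~\cite{yao}, outliers are sparse in time.

\begin{assum}\label{as:sparse}
Among any $L$ consecutive instants, at most $n_o$ have $o_k\ne0$.
\end{assum}

\begin{defn}\label{def:tol}
The pair $(A,C)$ \emph{tolerates} $n<L/2$ outliers with \emph{gain} $\Gamma$ if
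\begin{equation}\label{eq:tol}
\|x\|\le\Gamma\max_{k\in\mathcal T}\|CA^kx\|
\end{equation}
for all $x\in\R^{n_x}$ and all $\mathcal T\subseteq\Z_{[0,L-1]}$ with
$|\mathcal T|\ge L-2n$. It \emph{tolerates} $n$ outliers if this holds for
some finite $\Gamma$.
\end{defn}

This is the counterpart in time of the sensor redundancy condition
in~\cite{fawzi}. If it fails for every $\Gamma$, some $x\ne0$ has at most $2n$
nonzero outputs in the horizon. Splitting these instants into two halves shows
that $x$ and $0$ can produce the same $L$ measurements. The largest tolerated
$n$ is thus the \emph{identifiability limit} of the horizon. The following
standard observations serve as benchmarks.

\begin{prop}\label{prop:easy}
Let Assumption~\ref{as:sparse} hold, and let $(A,C)$ tolerate $n_o$ outliers
with gain $\Gamma$.
\begin{enumerate}
\item[(i)] If $\|v_k\|\le\bar v$ for all $k$, then $\binom L{n_o}$ linear
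programs yield $\hat x_0$ with $\|\hat x_0-x_0\|\le2\Gamma\bar v$.
\item[(ii)] If $v_k=0$ for all $k$, $A$ is invertible, and $L\ge(n_o+1)n_x$,
then $x_0$ can be computed from rational data in polynomial time.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Search for $\hat x_0$ with $\|\tilde y_k-CA^k\hat x_0\|\le\bar v$ at
$L-n_o$ instants. The true state is such a point. At least $L-2n_o$ of the
selected instants are free of outliers, and \eqref{eq:tol} applies to them.

(ii) The pair is observable by \eqref{eq:tol}. One of $n_o+1$ disjoint runs of
$n_x$ consecutive samples is free of outliers and determines $x_0$. Compute a
candidate from each consistent run, and keep one that matches $L-n_o$ samples.
It equals $x_0$ by the argument in (i).
\end{proof}

\subsection{Complexity hypotheses and standard tools}

The hypothesis $\mathrm{NP}\ne\mathrm{RP}$ says that 3-SAT has no randomized
polynomial-time algorithm. The \emph{randomized exponential time hypothesis}
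(rETH) says that, for some $c_0>0$, no randomized algorithm decides 3-SAT
formulas with $n$ clauses in time $O(2^{c_0n})$ with error probability at most
$1/3$. Counting clauses is equivalent to counting variables, by the
sparsification lemma~\cite{ipz}.

\begin{lem}[\cite{mvv}]\label{lem:iso}
Give the elements of $[M]$ independent uniform weights in $[2M]$. Then any
fixed nonempty family of subsets of $[M]$ has a unique member of minimum total
weight with probability at least $1/2$.
\end{lem}

\begin{lem}\label{lem:vol}
A finite family of vectors contains a basis of its span in which every member
has coefficients in $[-1,1]$.
\end{lem}

Lemma~\ref{lem:vol} follows from Cramer's rule by choosing a basis of maximum
volume.

\subsection{Problem formulation}

Since we prove lower bounds, we give the estimator favorable conditions.

\textbf{Offline phase:} The estimator receives an exact rational
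\emph{instance} $(A,C,L,n_o)$, with the guarantee that $(A,C)$ tolerates $n_o$
outliers. The \emph{size} of the instance is $L$ plus the bit length of
$(A,C)$.

\textbf{Online phase:} There is no noise, and Assumption~\ref{as:sparse}
holds. The prior estimate is $0$, and its error satisfies $\|x_0\|\le1$.

\begin{prob}\label{prob}
Read as many measurements as desired, and return an instant $k$ and an estimate
$\hat x_k$ with $\|\hat x_k-x_k\|<1/2$.
\end{prob}

An estimator \emph{solves} an instance if it succeeds with probability at
least $2/3$ for all admissible rational initial states and outliers. It is
\emph{efficient} if its total running time in both phases is polynomial in the
size of the instance and the largest bit length of a sample.

\begin{rem}\label{rem:scope}
Problem~\ref{prob} asks for less than the usual stability guarantees. Suppose
that an estimator uses polynomial time offline and per sample, and achieves
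$\|\hat x_k-x_k\|\le c\rho^k\|x_0\|$ with $\log c$ and $1/(1-\rho)$
polynomially bounded. Then it solves the problem efficiently. Data-driven
estimators are covered too. For the systems below, with $B=I$, an exact
persistently exciting offline trajectory can be simulated in polynomial time
by applying well-separated unit impulses.
\end{rem}

\section{Hardness of outlier-resilient state estimation}\label{sec:main}

\subsection{Formulation of the hard systems}\label{sec:plant}

The state will be a table of the low-degree monomials of an unknown Boolean
vector. This vector is specified by linear equations of the following kind.

\begin{defn}\label{def:enc}
A \emph{$(\theta,\gamma,r,\kappa)$-encoding}, where $\kappa\ge2$, consists of
integer equations $Ez=b$ in $M$ variables, a set $\cP\subseteq[M]$ of
\emph{public} coordinates, and a probability distribution $\pi$ on $[M]$. A
\emph{solution} is a vector $z\in\{0,1\}^M$ with $Ez=b$. We require:
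\begin{enumerate}
\item[(E1)] The absolute values in each row of $[E\ \ b]$ sum to at most
$\kappa$.
\item[(E2)] Every solution has $\pi(\supp z)\le\theta$, and distinct solutions
differ on $\cP$.
\item[(E3)] For every $J\subseteq[M]$ with $\pi(J)\le\gamma\theta$, there is
$\cB\subseteq[M]$ with $|\cB|\le r$ such that
\[
\|\varphi\|\le\kappa\max\{\|\varphi_{\cB\cup J^c}\|,\|E\varphi\|\}
\qquad\forall\varphi\in\R^M .
\]
\end{enumerate}
\end{defn}

By (E3), a set up to $\gamma$ times as heavy as the support of a solution
carries at most $r$ independent vectors of $\ker E$. If $\cP=\emptyset$, then
(E2) allows at most one solution.

Fix a degree $d$. Let $\cS_d$ be the family of subsets of $[M]$ with at most
$d$ elements, and let $N:=|\cS_d|$. A \emph{table} of degree $d$ is a vector
$f\in\R^{\cS_d}$. The table of $z\in\{0,1\}^M$ is $\delta_z(S):=z^S$. For a
polynomial $g$ of degree at most $d$, define $f[g]$ by linearity, assigning
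the value $f(S)$ to each monomial whose set of variables is $S$. Thus $f[g]$
does not change when $z_j^2$ is replaced by $z_j$.

Let $e_i(z):=(Ez-b)_i$. We use two kinds of linear measurements of a table.
The \emph{check} $Wf$ stacks the numbers
\begin{equation}\label{eq:check}
f[e_iz^S]\quad(\text{all }i,\ S\in\cS_{d-1}),\qquad\qquad
f(S)\quad(S\in\cS_d,\ S\subseteq\cP).
\end{equation}
The second group always includes $f(\emptyset)$. For a tuple
$\bj=(j_1,\dots,j_t)\in[M]^t$ with $t\le d$, the \emph{view} $V_{\bj}f$ is the
table
\begin{equation}\label{eq:view}
(V_{\bj}f)(S):=f(S\cup\{j_1,\dots,j_t\}),\qquad S\in\cS_{d-t}.
\end{equation}
For a solution $z$, the vector $W\delta_z$ consists of zeros and products of
public bits. Moreover, $V_{\bj}\delta_z=0$ unless all entries of $\bj$ lie in
$\supp z$.

Draw $L$ \emph{batches} of $\nu$ tuples each, all independently from the
product distribution $\pi^t$. For $i\in\Z_{[0,L-1]}$, let $C_i$ stack $W$ and
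the views of batch $i$. The state consists of $L$ tables, so $n_x=LN$, and
\begin{equation}\label{eq:plant}
A(f^0,\dots,f^{L-1}):=(f^{L-1},f^0,\dots,f^{L-2}),\qquad
C:=\operatorname{diag}(C_0,\dots,C_{L-1}).
\end{equation}
This is the cyclic reformulation of a periodic system~\cite{bittanti}. With a
solution $z$ we associate
\begin{equation}\label{eq:data}
x_0:=(\delta_z,0,\dots,0),\qquad
\text{block $i$ of }\tilde y_k:=
\begin{cases}(W\delta_z,0),& i\equiv k \pmod L,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
The outliers $o_k=\tilde y_k-Cx_k$ simply erase the views. The measurements
\eqref{eq:data} can be generated from the public bits alone. On the other
hand, rounding an answer to Problem~\ref{prob} gives $x_k$, and hence all of
$z$.

\subsection{Complexity analysis}

We first show that a table which passes the check is seen by many more views
than the table of a solution.

\begin{prop}\label{prop:gap}
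Consider a $(\theta,\gamma,r,\kappa)$-encoding. Let $d\ge r+2$ and
$\eta:=\kappa^{-16d}$. If a table $f$ of degree $d$ satisfies $\|f\|=1$ and
$\|Wf\|\le\eta$, then
\[
\pi\{j\in[M]:\|V_jf\|>\eta\}>\gamma\theta .
\]
\end{prop}

Appendix~\ref{app:gap} contains the proof. If few views see $f$, then (E3)
expresses all variables through $r$ of them. Conditioning on these $r$ Boolean
variables shows that $f$ is close to a combination of tables of solutions. The
public entries of the check then force the coefficients to be small.

The next result, proved in Appendix~\ref{app:plant}, transfers such a gap to
the system.

\begin{prop}\label{prop:plant}
Consider a $(\theta,\gamma,r,\kappa)$-encoding, and let
$0<\theta^t\le\varepsilon<1/2$ and $\eta\ge0$. Suppose that every table $f$ of
degree $d$ with $\|f\|=1$ and $\|Wf\|\le\eta$ satisfies
\begin{equation}\label{eq:gap}
\pi^t\{\bj:\|V_{\bj}f\|>\eta\}\ge\theta^t/\varepsilon^2 .
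\end{equation}
Let $\nu=\lceil\varepsilon/\theta^t\rceil$ and $L\ge N/\varepsilon^2$. With
probability at least $1/2$, both of the following hold for \eqref{eq:plant}.
\begin{enumerate}
\item[(i)] It tolerates every $n<(1/2-\varepsilon)L$, with gain $1/\eta$ if
$\eta>0$.
\item[(ii)] For every solution $z$, the measurements \eqref{eq:data} satisfy
Assumption~\ref{as:sparse} with $n_o=\lfloor3\varepsilon L\rfloor$.
\end{enumerate}
\end{prop}

\begin{defn}
An instance is \emph{$\varepsilon$-benign} if $A$ is a permutation matrix, $C$
is an integer matrix, $n_o\le\varepsilon L$, and $(A,C)$ tolerates every
$n<(1/2-\varepsilon)L$. It is also \emph{well conditioned} if these tolerances
hold with gain $n_x$ and the entries of $C$ have magnitude at most $n_x$.
\end{defn}

On a well-conditioned $\varepsilon$-benign instance, apply
Proposition~\ref{prop:easy}(i) to each horizon. This keeps the error at most
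$2n_x\bar v$ from the first full horizon onward, for every outlier fraction
below $1/2-\varepsilon$. Efficient estimators cannot come close to this.

\begin{thm}\label{thm:np}
Fix $\varepsilon\in(0,1/4)$. If an efficient estimator solves
Problem~\ref{prob} on all well-conditioned $\varepsilon$-benign instances,
then $\mathrm{NP}=\mathrm{RP}$. This remains true if all states and
measurements are restricted to have entries in $\{0,1\}$.
\end{thm}

With exact offline data, zero state slack, and no additional constraints, the
first full-horizon cost in~\cite{yao} for a scalar prior weight takes the form
\begin{equation}\label{eq:cost}
\mathcal J(x)=\mu\|x\|_2^2+\sum_{k=0}^{L-1}
\min\{\|\tilde y_k-CA^kx\|_2^2,\bar l\}.
\end{equation}

\begin{cor}\label{cor}
Fix $\varrho\ge1$ and $0<\varepsilon\le1/(8\varrho)$. Let
$\bar l=1/(4n_x^2)$ and $\mu=\bar l/n_x$. In the setting of
Problem~\ref{prob}, on a well-conditioned $\varepsilon$-benign instance with
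$L\ge8\varrho$, every $x$ with $\mathcal J(x)\le\varrho\min\mathcal J$
satisfies $\|x-x_0\|<1/2$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized
polynomial-time algorithm finds such an $x$ on all these instances.
\end{cor}

Both proofs are in Appendix~\ref{app:np}. The truncated-quadratic cost
therefore identifies the state on these instances, and only its minimization
is out of reach. Theorem~\ref{thm:np} shows that changing the loss, relaxing
the problem, or collecting polynomially many more samples cannot repair this.

A stronger hypothesis allows the outlier fraction to decrease as a power of
the dimension.

\begin{thm}\label{thm:eth}
Assume rETH. For every efficient estimator there is $c>0$ such that the
estimator fails to solve Problem~\ref{prob} on some $n_x^{-c}$-benign
instances with arbitrarily large $n_x$.
\end{thm}

Appendix~\ref{app:eth} gives the proof. By Proposition~\ref{prop:easy}(ii),
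benign instances with $n_o/L\le1/n_x-1/L$ are easy. Under rETH, the fraction
that can be handled efficiently thus decays polynomially in $n_x$, although
the identifiable fraction tends to $1/2$. Theorem~\ref{thm:eth} does not
determine the exponent, and it makes no claim about the gain.

So far, the offline phase was limited to polynomial time. In practice, one may
spend much longer on designing an estimator for a single plant. To cover this
case, define a \emph{circuit estimator} as a Boolean circuit that reads binary
measurements up to a fixed instant $k$ and returns $\hat x_k$ in fixed-point
notation. It may depend on the instance in any way. Unrolling $k$ steps of a
deterministic digital observer gives such a circuit.

\begin{thm}\label{thm:fixed}
Fix $\varepsilon\in(0,1/4)$. Let $F$ be an injective map on bit strings of a
fixed length, computed by a Boolean circuit of size $n\ge2$. There is a
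well-conditioned $\varepsilon$-benign instance of size $2^{O(\log^6n)}$ with
the following property. If a circuit estimator of size $\sigma$ solves
Problem~\ref{prob} on this instance for all admissible binary states and
measurements, then a circuit of size $O(\sigma)+2^{O(\log^6n)}$ recovers every
input $a$ from $F(a)$.
\end{thm}

The proof, in Appendix~\ref{app:fixed}, places the bits of $F(a)$ in the
public coordinates.

\begin{rem}
The hardness of inverting injective circuits is also necessary for a result of
this kind. Fix an integer instance that tolerates $n_o$ outliers, and a word
length. The map from admissible integer vectors $(x_0,o_0,\dots,o_{L-1})$ to
the $L$ noise-free measurements is injective. Extend it by copying
inadmissible inputs to the output with a distinguishing flag. The result is an
injective circuit of polynomial size. If all such circuits had
quasi-polynomial inverses, all these instances would have exact estimators of
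quasi-polynomial size.
\end{rem}

\begin{rem}
Worst-case timing is essential. System \eqref{eq:plant} has $A^L=I$. If samples
were corrupted independently with a fixed probability below $1/2$, a majority
vote over $O(\log L)$ periods would remove all outliers with high probability.
Our results are therefore consistent with~\cite{chen}.
\end{rem}

\section{Case study}\label{sec:case}

We illustrate Theorem~\ref{thm:fixed} analytically. For $\ell$-bit integers
$p$ and $q$, define a string of $2\ell+1$ bits by
\[
F(p,q):=\begin{cases}(0,pq),&p\le q\text{ and both are prime},\\
(1,p,q),&\text{otherwise.}\end{cases}
\]
This map is injective. It has circuits of size polynomial in $\ell$, since
primality is decidable in polynomial time~\cite{aks}. With
$\varepsilon=0.01$, Theorem~\ref{thm:fixed} gives one plant for each $\ell$.
The plant tolerates $48\%$ of outliers with gain $n_x$, and this property does
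not rest on any complexity hypothesis.

Every product of two $\ell$-bit primes determines a periodic measurement
sequence for this plant. At most $1\%$ of the samples are outliers, and the
true state contains the two factors. Circuit estimators of size polynomial in
the size of these plants would therefore factor all such products with
circuits of size $2^{O(\log^6\ell)}$.

These plants are very large, and the results concern scaling with dimension.
For the four-tank example in~\cite{yao}, where $L=7$, there are only $2^7$
outlier patterns, and enumerating them is practical.

\section{Conclusion}\label{sec:conclusion}

We separated identifiability from efficient estimation for multi-output linear
systems with outliers at worst-case instants. Unless
$\mathrm{NP}=\mathrm{RP}$, no positive outlier fraction can be guaranteed in
polynomial time, even on well-conditioned systems that tolerate almost one
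half. Under rETH, the fraction that an efficient estimator can guarantee
decays polynomially with the state dimension. If injective circuits cannot all
be inverted in quasi-polynomial size, offline design does not remove the
difficulty. Efficient methods must therefore use structure beyond redundancy.
We leave open the case of a fixed number of outputs and the best exponent in
Theorem~\ref{thm:eth}.

\begin{thebibliography}{99}\small

\bibitem{rao} C.~V. Rao, J.~B. Rawlings, and J.~H. Lee. Constrained linear
state estimation---a moving horizon approach. \emph{Automatica},
37(10):1619--1628, 2001.

\bibitem{wolff} T.~M. Wolff, V.~G. Lopez, and M.~A. M\"uller. Robust
data-driven moving horizon estimation for linear discrete-time systems.
\emph{IEEE Transactions on Automatic Control}, 69(8):5598--5604, 2024.

\bibitem{yao} J. Yao, Z. Huang, X. Li, and X. Yin. Online outlier-resilient
data-driven moving horizon estimation for linear discrete-time systems.
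arXiv:2611.32279, 2026.

\bibitem{alessandri} A. Alessandri and M. Awawdeh. Moving-horizon estimation
with guaranteed robustness for discrete-time linear systems and measurements
subject to outliers. \emph{Automatica}, 67:85--93, 2016.

\bibitem{kircher} A. Kircher, L. Bako, E. Blanco, and M. Benallouch. Resilient
state estimation for discrete-time linear systems. arXiv:1906.01630, 2019.

\bibitem{chen} S. Chen, F. Koehler, A. Moitra, and M. Yau. Kalman filtering
with adversarial corruptions. \emph{ACM Symposium on Theory of Computing},
2022. arXiv:2111.06395.

\bibitem{abss} S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of
approximate optima in lattices, codes, and systems of linear equations.
\emph{Journal of Computer and System Sciences}, 54(2):317--331, 1997.

\bibitem{antonante} P. Antonante, V. Tzoumas, H. Yang, and L. Carlone.
Outlier-robust estimation: Hardness, minimally tuned algorithms, and
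applications. \emph{IEEE Transactions on Robotics}, 38(1):281--301, 2022.

\bibitem{mao} Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada. On the
computational complexity of the secure state-reconstruction problem.
\emph{Automatica}, 136:110083, 2022.

\bibitem{hardt} M. Hardt and A. Moitra. Algorithms and hardness for robust
subspace recovery. \emph{Conference on Learning Theory}, 2013.

\bibitem{fawzi} H. Fawzi, P. Tabuada, and S. Diggavi. Secure estimation and
control for cyber-physical systems under adversarial attacks. \emph{IEEE
Transactions on Automatic Control}, 59(6):1454--1467, 2014.

\bibitem{vardy} A. Vardy. Algorithmic complexity in coding theory and the
minimum distance problem. \emph{ACM Symposium on Theory of Computing}, 1997.

\bibitem{dms} I. Dumer, D. Micciancio, and M. Sudan. Hardness of approximating
the minimum distance of a linear code. \emph{IEEE Transactions on Information
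Theory}, 49(1):22--37, 2003.

\bibitem{austrin} P. Austrin and S. Khot. A simple deterministic reduction for
the gap minimum distance of code problem. \emph{IEEE Transactions on
Information Theory}, 60(10):6636--6645, 2014.

\bibitem{bglr} V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren.
Inapproximability of finding sparse vectors in codes, subspaces, and lattices.
\emph{IEEE Symposium on Foundations of Computer Science}, 2025.

\bibitem{curto} R.~E. Curto and L.~A. Fialkow. Solution of the truncated
complex moment problem for flat data. \emph{Memoirs of the American
Mathematical Society}, 119(568), 1996.

\bibitem{khotsaket} S. Khot and R. Saket. Hardness of coloring 2-colorable
12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. \emph{IEEE
Symposium on Foundations of Computer Science}, 2014.

\bibitem{grt} V. Guruswami, X. Ren, and S. Tang. Strong inapproximability for
a promise rank problem. Preprint, 2026.

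\bibitem{hecht} Y. Hecht and M. Safra. Deterministic hardness of approximation
of unique-SVP and GapSVP in $\ell_p$ norms for $p>2$. Preprint, 2025.

\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have
strongly exponential complexity? \emph{Journal of Computer and System
Sciences}, 63(4):512--530, 2001.

\bibitem{mvv} K. Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as
easy as matrix inversion. \emph{Combinatorica}, 7(1):105--113, 1987.

\bibitem{bittanti} S. Bittanti and P. Colaneri. Invariant representations of
discrete-time periodic systems. \emph{Automatica}, 36(12):1777--1793, 2000.

\bibitem{aks} M. Agrawal, N. Kayal, and N. Saxena. PRIMES is in P.
\emph{Annals of Mathematics}, 160(2):781--793, 2004.

\bibitem{odlyzko} A.~M. Odlyzko. On subspaces spanned by random selections of
$\pm1$ vectors. \emph{Journal of Combinatorial Theory, Series A},
47(1):124--133, 1988.

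\end{thebibliography}

\appendix
\section*{Appendix}

\section{Properties of random integer matrices}\label{app:random}

The probability estimate in the first lemma adapts an argument of
Odlyzko~\cite{odlyzko}.

\begin{lem}\label{lem:rank}
Let $1\le s\le M$ and $r\ge1$. Let $H\in\Z^{2s\times M}$ have independent
entries of magnitude at most $\bar h\ge1$, each taking any given value with
probability at most $\alpha$. With probability at least
$1-(2eM\alpha^r/s)^s$, every $J\subseteq[M]$ with $|J|\le s$ admits a set
$\cB$ with $|\cB|\le r$ such that
\begin{equation}\label{eq:rank}
\|\varphi\|\le12\bar hM^3\max\{\|\varphi_{\cB\cup J^c}\|,\|H\varphi\|\}
\qquad\forall\varphi\in\R^M .
\end{equation}
\end{lem}

\begin{proof}
If $r\ge s$, take $\cB=J$. Otherwise, it suffices to treat $|J|=s$, since
enlarging $J$ strengthens \eqref{eq:rank}. Consider pairs $(J,\cB)$ with
$|J|=s$, $\cB\subset J$, and $|\cB|=r$. Call such a pair \emph{bad} if every
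column indexed by $\cB$ is within Euclidean distance $1/(4s)$ of the span $U$
of the columns indexed by $J\setminus\cB$.

Condition on $U$, and note that $\dim U\le s-1$. Apply Lemma~\ref{lem:vol} to
the coordinate functionals on $U$. It selects $\dim U$ coordinates of which
all others are combinations with coefficients in $[-1,1]$. A vector within
$1/(4s)$ of $U$ satisfies these relations up to an error of $1/4$. If it is an
integer vector, the selected coordinates therefore determine the others, of
which there are at least $s$. Hence a pair is bad with probability at most
$\alpha^{sr}$. There are at most $(eM/s)^s2^s$ pairs, so with the stated
probability none is bad.

Now fix $J$. Choose $T\subset J$ of size $s-r$ whose columns have maximum
volume, and let $\cB=J\setminus T$. This volume is positive; otherwise some
$s-r$ columns would span all columns of $J$, giving a bad pair. Some column of
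$\cB$ is farther than $1/(4s)$ from the span of $T$. Exchanging it with a
column of $T$ cannot increase the volume. Thus each column of $T$ is farther
than $1/(4s)$ from the span of the other columns of $T$. With $H_T$ the
corresponding submatrix,
\[
\|\varphi_T\|\le4s\|H_T\varphi_T\|_2
\le4s\sqrt{2s}\,\big(\|H\varphi\|+\bar hM\|\varphi_{T^c}\|\big).
\]
Since $T^c=\cB\cup J^c$ and $s\le M$, this proves \eqref{eq:rank}.
\end{proof}

We describe circuits by linear equations. For bits $a_1,a_2$, the equation
\begin{equation}\label{eq:nand}
a_1+a_2+2a_3-a_4=2
\end{equation}
has exactly one Boolean solution $(a_3,a_4)$, and $a_3$ is the NAND of $a_1$
and $a_2$. A circuit of size $n$ thus gives \emph{circuit equations} in
$m=O(n)$ bits, with exactly one Boolean solution for each input. For a 3-SAT
formula, we use a circuit that evaluates it and require the output bit to be
$1$. Then $m$ is at most a constant times the number of clauses. We may
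increase $m$ by adding bits fixed to zero.

Given a formula, an integer $\gamma\ge1$, an even integer $Q\ge\gamma$, and an
integer random variable $\xi$, form the following equations in $M=mQ$
variables.
\begin{enumerate}
\item[(a)] Split $z$ into $m$ blocks of size $Q$, and require each block to
sum to $1$.
\item[(b)] Impose the equations of the formula, with bit $i$ replaced by the
sum of the first $Q/2$ variables of block $i$.
\item[(c)] Impose $Hz=0$, where $H\in\Z^{2\gamma m\times M}$ has independent
entries distributed as $\xi$.
\item[(d)] Impose $\sum_jw_jz_j=w_0$, with $w_1,\dots,w_M$ uniform in $[2M]$
and $w_0$ uniform in $[2Mm]$, all independent.
\end{enumerate}
Let $\cP=\emptyset$, and let $\pi$ be uniform. Every solution yields a
satisfying assignment.

\begin{lem}\label{lem:enc}
Let the formula be satisfiable. Suppose that $|\xi|\le m$ and that the
characteristic function $\psi$ of $\xi$ is real and nonnegative. Let $p_i$ be
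the probability that $i$ independent copies of $\xi$ sum to zero, and suppose
that $11Qp_1^r\le1$. With probability at least
\begin{equation}\label{eq:success}
\frac{\exp(-2mp_m^{-2\gamma}/Q)-2^{-\gamma m}}{4Mm},
\end{equation}
(a)--(d) form a $(1/Q,\gamma,r,12M^4)$-encoding with exactly one solution.
\end{lem}

\begin{proof}
By Fourier inversion, $p_i$ is the mean of $\psi^i$ over one period, and a sum
of $i$ copies takes no value with probability above $p_i$. Jensen's inequality
gives $p_{m-i}\le p_m^{1-i/m}$ for $0\le i\le m$.

Fix a satisfying assignment, and put $q=Q/2$. It is represented by $q^m$
Boolean vectors satisfying (a) and (b). Let $X$ count those that also satisfy
(c), so that $\mathbb EX=q^mp_m^{2\gamma m}$. If two of them agree in exactly
$i$ blocks, the second uses $m-i$ columns of $H$ that the first does not. Both
satisfy (c) with probability at most $(p_mp_{m-i})^{2\gamma m}$. Therefore
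\[
\frac{\mathbb EX^2}{(\mathbb EX)^2}
\le\sum_{i=0}^m\binom miq^{-i}\Big(\frac{p_{m-i}}{p_m}\Big)^{2\gamma m}
\le\big(1+p_m^{-2\gamma}/q\big)^m .
\]
By the Cauchy--Schwarz inequality, $\Pr(X>0)\ge\exp(-2mp_m^{-2\gamma}/Q)$.

Apply Lemma~\ref{lem:rank} with $s=\gamma m$, $\alpha=p_1$, and $\bar h=m$.
It gives (E3), except with probability at most
$(2e/11)^{\gamma m}\le2^{-\gamma m}$. If (a)--(c) have a solution, then by
Lemma~\ref{lem:iso} the solution of minimum weight is unique with probability
at least $1/2$. Its weight equals $w_0$ with probability $1/(2Mm)$. In that
case it is the only solution of (a)--(d). It has $m$ ones, so (E2) holds.
Every row of $[E\ \ b]$ has absolute sum at most $4M^2$, which gives (E1).
\end{proof}

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Let $K:=\kappa^d$. Then $\eta=K^{-16}$, $2^r\le K/4$, and $\kappa^2\le K$. Let
$J:=\{j:\|V_jf\|>\eta\}$. Suppose that $\pi(J)\le\gamma\theta$, and take $\cB$
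from (E3). We derive a contradiction.

\medskip\noindent\textbf{Step I:} We express $f$ through the variables in
$\cB$. By (E3) and the Hahn--Banach theorem, each functional
$\varphi\mapsto\varphi_j$ is a combination of the entries of
$\varphi_{\cB\cup J^c}$ and $E\varphi$, with coefficients of absolute sum at
most $\kappa$. Hence there are polynomial identities
\[
z_j=\lambda_j(z_{\cB})+\rho_j(z).
\]
Here $\lambda_j$ is affine, with $|\lambda_j|_1\le\kappa^2$ by (E1). The
remainder $\rho_j$ combines the variables $z_i$, $i\notin J$, and the forms
$e_i$, with coefficients of absolute sum at most $\kappa$. For $j\in\cB$, we
take $\lambda_j=z_j$ and $\rho_j=0$. The definition of $J$ and the bound
$\|Wf\|\le\eta$ give
\[
|f[\rho_jg]|\le\kappa\eta|g|_1\qquad\text{whenever }\deg g\le d-1 .
\]
In a monomial of degree at most $d$, replace the factors $z_j$ by $\lambda_j$
one at a time. The value of $f[\cdot]$ changes in total by at most
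$\kappa\eta\sum_{i=0}^{d-1}\kappa^{2i}\le K^2\eta=K^{-14}$.

For $\beta\in\{0,1\}^{\cB}$, let $\chi_\beta$ be the product of the factors
$z_j$ or $1-z_j$, $j\in\cB$, that indicates $z_{\cB}=\beta$. Then
$|\chi_\beta|_1\le2^r$. Put $\mu_\beta:=f[\chi_\beta]$ and
$\lambda:=(\lambda_j)_{j\in[M]}$. The multilinear reduction of
$g(\lambda(z_{\cB}))$ is $\sum_\beta g(\lambda(\beta))\chi_\beta$. Thus
\begin{equation}\label{eq:atoms}
\Big|f[g]-\sum_\beta\mu_\beta\,g(\lambda(\beta))\Big|\le K^{-14}|g|_1
\qquad\text{whenever }\deg g\le d .
\end{equation}
Let $\beta_0$ maximize $|\mu_\beta|$. Apply \eqref{eq:atoms} to a monomial
$z^S$ with $|f(S)|=1$. Since $|\lambda_j(\beta)|\le\kappa^2$, we obtain
$1\le K^{-14}+2^rK^2|\mu_{\beta_0}|$, and so
\begin{equation}\label{eq:large}
|\mu_{\beta_0}|\ge2K^{-3}.
\end{equation}

\noindent\textbf{Step II:} We show that the significant terms come from
solutions. Call $\beta$ \emph{heavy} if $|\mu_\beta|\ge K^{-8}$, and let
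$\tau:=K^{-4}$. Apply \eqref{eq:atoms} to $\chi_\beta(z_j^2-z_j)$ and to
$\chi_\beta e_i$, whose degrees are at most $r+2\le d$. In each case only the
term $\beta$ survives, because $\lambda(\beta')_{\cB}=\beta'$. Moreover,
$f[\chi_\beta(z_j^2-z_j)]=0$ and $|f[\chi_\beta e_i]|\le2^r\eta$. Therefore
\[
|\mu_\beta|\max\big\{|\lambda_j(\beta)^2-\lambda_j(\beta)|,\,
|e_i(\lambda(\beta))|\big\}\le2^{r+1}\kappa K^{-14}\le K^{-12}.
\]
For heavy $\beta$, both quantities in braces are at most $\tau$. The first
bound gives $z^{(\beta)}\in\{0,1\}^M$ with
$\|\lambda(\beta)-z^{(\beta)}\|\le2\tau$. The second gives
$|e_i(z^{(\beta)})|\le\tau+2\kappa\tau<1$. These values are integers, so
$z^{(\beta)}$ is a solution. Distinct heavy patterns give distinct solutions,
since $z^{(\beta)}_{\cB}=\beta$.

\medskip\noindent\textbf{Step III:} We separate these solutions by a few
public coordinates. Apply Lemma~\ref{lem:vol} to the linear parts of
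$\lambda_j$, $j\in\cP$. It gives a basis indexed by $\cB'\subseteq\cP$, with
$|\cB'|\le r$. If the solutions of two heavy patterns agree on $\cB'$, they
differ at each public coordinate by at most $4(r+1)\tau<1$. They then agree on
$\cP$ and coincide by (E2).

Let $g$ be the product of the factors $z_j$ or $1-z_j$, $j\in\cB'$, that
indicates agreement with $z^{(\beta_0)}$ on $\cB'$. If $\cB'$ is empty, then
$g=1$. Since $g$ involves only public variables, \eqref{eq:check} gives
$|f[g]|\le2^r\eta$. We also have
\[
g(\lambda(\beta_0))\ge(1-2\tau)^r\ge\tfrac34,\qquad
|g(\lambda(\beta))|\le
\begin{cases}2^{r+1}\tau,&\beta\ne\beta_0\text{ heavy},\\
2^rK^2,&\beta\text{ not heavy}.\end{cases}
\]
For the heavy case, one factor has magnitude at most $2\tau$ and the others at
most $2$. In the sum in \eqref{eq:atoms}, the heavy patterns other than
$\beta_0$ contribute at most $2\cdot4^r\tau|\mu_{\beta_0}|\le|\mu_{\beta_0}|/4$.
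The patterns that are not heavy contribute at most $4^rK^{-6}\le K^{-4}/16$.
Hence
\[
\tfrac12|\mu_{\beta_0}|\le2^r(K^{-16}+K^{-14})+K^{-4}/16\le K^{-4},
\]
which contradicts \eqref{eq:large}. \qed

\section{Proof of Proposition~\ref{prop:plant}}\label{app:plant}

A view depends only on the set of entries of its tuple. There are thus at most
$N$ distinct views and at most $2^N$ families of views. A batch meets a given
family of probability at most $\theta^t$ with probability at most
$\nu\theta^t\le2\varepsilon$. It misses a given family of probability at least
$\theta^t/\varepsilon^2$ with probability at most
$e^{-1/\varepsilon}\le\varepsilon$. By Hoeffding's inequality and a union
bound, the following statements hold with probability at least
$1-2^Ne^{-2\varepsilon^2L}\ge1/2$:
\begin{itemize}
\item every family of the first kind is met by at most $3\varepsilon L$ batches;
\item every family of the second kind is missed by at most $2\varepsilon L$
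batches.
\end{itemize}

For a solution $z$, the views with $V_{\bj}\delta_z\ne0$ form a family of the
first kind. In \eqref{eq:data}, $o_k\ne0$ only if batch $k\bmod L$ meets this
family. This proves (ii).

For (i), let $x=(f^0,\dots,f^{L-1})$ have norm $1$, and choose $i$ with
$\|f^i\|=1$. By \eqref{eq:plant},
\[
\|CA^kx\|\ge\|C_{(i+k)\bmod L}\,f^i\|.
\]
If $\|Wf^i\|>\eta$, the right-hand side exceeds $\eta$ for every $k$.
Otherwise, by \eqref{eq:gap}, the views with $\|V_{\bj}f^i\|>\eta$ form a
family of the second kind. In both cases, $\|CA^kx\|>\eta$ at all but at most
$2\varepsilon L$ instants of the horizon. If $n<(1/2-\varepsilon)L$, every set
$\mathcal T$ in Definition~\ref{def:tol} has more than $2\varepsilon L$
elements. This gives \eqref{eq:tol} with $\Gamma=1/\eta$ when $\eta>0$. When
$\eta=0$, each of the finitely many maps $x\mapsto(CA^kx)_{k\in\mathcal T}$ is
injective, so a finite gain exists. \qed

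\section{Proofs of Theorem~\ref{thm:np} and Corollary~\ref{cor}}\label{app:np}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $\varepsilon_0:=1/\lceil3/\varepsilon\rceil$ and
$\gamma:=\varepsilon_0^{-2}$. Given a 3-SAT formula, use construction (a)--(d)
of Appendix~\ref{app:random} with
\[
Q=2m(2m^2)^{2\gamma},\qquad r=4\gamma+2,
\]
and with $\xi$ the difference of two independent uniform elements of $[m]$.
Its characteristic function is nonnegative, and $p_1=1/m$. A sum of $m$ copies
takes fewer than $2m^2$ values, of which zero is the most likely. Hence
$p_m\ge1/(2m^2)$. Also, $Qp_1^r=2^{2\gamma+1}/m\le1/11$ for large $m$. If the
formula is satisfiable, Lemma~\ref{lem:enc} gives an encoding with exactly one
solution $z$, with probability at least $(e^{-1}-2^{-\gamma m})/(4Mm)$.

Build \eqref{eq:plant} with $\kappa=12M^4$ and
\begin{equation}\label{eq:param}
t=1,\quad d=r+2,\quad\nu=\lceil\varepsilon_0Q\rceil,\quad
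L=\max\{\gamma N,\kappa^{16d}\},\quad n_o=\lfloor3\varepsilon_0L\rfloor .
\end{equation}
Since $\gamma$ and $d$ are constants, this takes polynomial time. On the event
above, Proposition~\ref{prop:gap} gives \eqref{eq:gap} with $\varepsilon_0$ in
place of $\varepsilon$. By Proposition~\ref{prop:plant}, with conditional
probability at least $1/2$ the instance is $\varepsilon$-benign and the
measurements \eqref{eq:data} are admissible. The gain $\kappa^{16d}$ is at
most $L\le n_x$. The entries of $C$ have magnitude at most $\kappa\le n_x$ by
(E1). The instance is therefore well conditioned.

Because $\cP=\emptyset$, the vector $W\delta_z$ has a one in the entry
$f(\emptyset)$ and zeros elsewhere. We can thus generate \eqref{eq:data}
without knowing $z$. Run the estimator on this sequence, stopping it if it
exceeds its time bound. Round its output, read a candidate for $z$ from the
singleton entries of block $k\bmod L$, and accept only if the candidate yields
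a satisfying assignment. An unsatisfiable formula is never accepted. A
satisfiable one is accepted with probability $\Omega(1/(Mm))$. Polynomially
many repetitions place 3-SAT in RP.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The true state has
$\mathcal J(x_0)\le(1+\varepsilon L)\bar l\le L\bar l/(4\varrho)$. Suppose
that $\|x-x_0\|\ge1/2$. The system tolerates $\lfloor L/4\rfloor$ outliers
with gain $n_x$. Hence $\|CA^k(x-x_0)\|\ge1/(2n_x)$ at no fewer than
$2\lfloor L/4\rfloor+1\ge(L-1)/2$ instants. At most $L/8$ of them carry
outliers, and each of the others contributes $\bar l$ to \eqref{eq:cost}. Thus
\[
\mathcal J(x)\ge(3L/8-1/2)\bar l>L\bar l/4\ge\varrho\min\mathcal J ,
\]
which proves the first claim. An approximation algorithm would therefore solve
Problem~\ref{prob} when $L\ge8\varrho$. Smaller horizons are handled in
polynomial time by Proposition~\ref{prop:easy}(i). Theorem~\ref{thm:np} now
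gives the second claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:eth}}\label{app:eth}

\noindent\textbf{Step I:} We amplify the gap. Consider a
$(\theta,5,r,\kappa)$-encoding with $\cP=\emptyset$ and exactly one solution
$z$. Call a table \emph{spurious} if the first group of entries in
\eqref{eq:check} vanishes and the table is not a multiple of $\delta_z$. Here
the check and $\delta_z$ are taken at the degree of the table.

Let $f$ be spurious, of degree at least $r+2$. Then
$f':=f-f(\emptyset)\delta_z$ is nonzero, and $Wf'=0$. By
Proposition~\ref{prop:gap}, $\pi\{j:V_jf'\ne0\}>5\theta$. For
$j\notin\supp z$, we have $V_jf=V_jf'$. Hence the indices $j\notin\supp z$
with $V_jf\ne0$ have probability greater than $4\theta$.

Each of these tables $V_jf$ is again spurious. Its first group of checks
vanishes because $(V_jf)[e_iz^S]=f[e_iz^{S\cup\{j\}}]$. It takes equal values
at $\emptyset$ and $\{j\}$, whereas $\delta_z$ takes the values $1$ and $0$
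there. Being nonzero, it is not a multiple of $\delta_z$.

Now take $d=r+t+1$. A nonzero table $f$ with $Wf=0$ is spurious, since
$f(\emptyset)=0$. Applying the argument $t$ times gives
$\pi^t\{\bj:V_{\bj}f\ne0\}\ge(4\theta)^t$. This is \eqref{eq:gap} with
$\eta=0$ and $\varepsilon=2^{-t}$.

\medskip\noindent\textbf{Step II:} We construct an encoding with $M=O(m)$. Fix
a small $\omega>0$ with $1/\omega$ an integer, and let $m$ be large in terms
of $\omega$. In construction (a)--(d), take
\[
\gamma=5,\qquad r=\lceil\omega m\rceil,\qquad Q=2\omega^{-1}(6/\omega)^{10}.
\]
Let $\xi$ equal $1$ and $-1$ with probability $1/(2\omega^2m)$ each, and $0$
otherwise. Its characteristic function is nonnegative once $\omega^2m\ge2$.

A sum of $m$ copies has variance $\omega^{-2}$. By Chebyshev's inequality, it
lies in $(-2/\omega,2/\omega)$ with probability at least $3/4$. Since zero is
its most likely value, $p_m\ge\omega/6$. Moreover, $p_1^r\le e^{-1/\omega}$,
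so $11Qp_1^r\le1$ for small $\omega$. For a satisfiable formula,
Lemma~\ref{lem:enc} therefore succeeds with probability at least
$(e^{-\omega m}-2^{-5m})/(4Mm)$.

\medskip\noindent\textbf{Step III:} Build \eqref{eq:plant} with
\[
t=r,\quad d=2r+1,\quad\nu=(Q/2)^t,\quad L=4^tN,\quad n_o=3\cdot2^{-t}L .
\]
We have $N\le(eM/d)^d$ and $M/d\le Q/\omega$. Hence the size of the instance
and the time to build it are at most $2^{c_1\omega\log(1/\omega)m}$, for an
absolute constant $c_1$. Put $c:=1/(2c_1\log(1/\omega))$. For large $m$,
\[
3\cdot2^{-t}\le2^{-\omega m/2}\le n_x^{-c}.
\]
By Step~I and Proposition~\ref{prop:plant}, with conditional probability at
least $1/2$ the instance is $n_x^{-c}$-benign and \eqref{eq:data} is
admissible.

Let the running time of the estimator be a polynomial of degree $a\ge1$.
Suppose that it solves all $n_x^{-c}$-benign instances with sufficiently large
$n_x$. Generate the measurements and verify the answer as in
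Appendix~\ref{app:np}, and repeat the whole procedure $2^{O(\omega m)}$ times.
This decides 3-SAT in randomized time $2^{O(a\omega\log(1/\omega)m)}$, with an
absolute constant in the exponent. Since $m$ is linear in the number of
clauses, this contradicts rETH when $\omega$ is small enough in terms of $a$.
That choice of $\omega$ determines $c$. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

The encoding must now have exactly one solution for \emph{every} input of $F$,
which random isolation does not ensure. We therefore store the value of $Hz$
in a shorter list of new variables instead of requiring $Hz=0$, and then
repeat.

\medskip\noindent\textbf{Step I:} We define the equations. Take
$\varepsilon_0$ and $\gamma$ as in Appendix~\ref{app:np}. Write the circuit
equations of $F$ in $m=2^{\Lambda-1}=O(n)$ bits, leaving the outputs
unconstrained. Let
\[
\Sigma:=(\Z_{[0,m]})^{4\gamma\Lambda},\qquad Q:=|\Sigma|,\qquad
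m_i:=m/2^i,\qquad s_i:=\gamma\Lambda m_i .
\]
The variables form levels $z^{[0]},\dots,z^{[\Lambda-1]}$. Level $i$ has $m_i$
blocks. Each block has one variable for each symbol in $\Sigma$ and is required
to sum to $1$. Thus $M\le2mQ$.

In each block of level $0$, all but two variables are fixed to zero, and one
of these two represents a circuit bit. Impose the circuit equations on these
representatives. Let $\cP$ consist of the representatives of the output bits.

For $0\le i\le\Lambda-2$, apply Lemma~\ref{lem:rank} with uniform entries in
$\{0,1\}$, with $s=s_i\le Qm_i$, and with $r_0:=\lceil\log_2Q\rceil+3$ in
place of $r$. The failure probability is less than $1$. Fix a matrix
$H_i\in\{0,1\}^{2s_i\times Qm_i}$ for which \eqref{eq:rank} holds, and impose
\begin{equation}\label{eq:cascade}
H_iz^{[i]}=U_iz^{[i+1]} .
\end{equation}
Here $U_i$ replaces each block by the sum of its symbols, weighted by their
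variables. The dimensions agree because $2s_i=4\gamma\Lambda m_{i+1}$.

If $z^{[i]}$ is Boolean with a single one in each block, the entries of
$H_iz^{[i]}$ lie in $\Z_{[0,m]}$. Then \eqref{eq:cascade} and the block
equations determine exactly one Boolean $z^{[i+1]}$. Solutions therefore
correspond one-to-one to inputs of $F$. Since $F$ is injective, distinct
solutions differ on $\cP$.

\medskip\noindent\textbf{Step II:} We verify Definition~\ref{def:enc}. Let
$\pi$ choose a uniform level and then a uniform variable in that level. Every
solution has $\pi(\supp z)=1/Q=:\theta$, so (E2) holds.

If $\pi(J)\le\gamma\theta$, then $J$ has at most $s_i$ elements in level $i$.
Let $\cB$ contain the sets supplied by \eqref{eq:rank} for the levels
$i\le\Lambda-2$, together with the elements of $J$ in the last level. Then
$|\cB|\le r:=\Lambda(r_0+\gamma)$. For $\varphi\in\R^M$, put
$\zeta:=\max\{\|\varphi_{\cB\cup J^c}\|,\|E\varphi\|\}$. The last level
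satisfies $\|\varphi^{[\Lambda-1]}\|\le\zeta$. By \eqref{eq:rank} and
\eqref{eq:cascade},
\[
\|\varphi^{[i]}\|\le12M^3\big(\zeta+mQ\|\varphi^{[i+1]}\|\big),
\qquad 0\le i\le\Lambda-2 .
\]
Downward induction gives (E3) with $\kappa:=(24mQM^3)^\Lambda$. This value
also satisfies (E1).

\medskip\noindent\textbf{Step III:} Use the parameters \eqref{eq:param}. By
Propositions~\ref{prop:gap} and~\ref{prop:plant}, some choice of batches gives
a well-conditioned $\varepsilon$-benign instance for which \eqref{eq:data} is
admissible for all solutions simultaneously. Fix this choice. We have
$\Lambda=O(\log n)$, $\log M=O(\Lambda^2)$, $d=O(\Lambda^3)$, and
$\log\kappa=O(\Lambda^3)$. The instance therefore has size $2^{O(\log^6n)}$.

Let $z$ be the solution for an input $a$. The measurements \eqref{eq:data} are
$L$-periodic, and each entry is a constant or a product of at most $d$ bits of
$F(a)$. A circuit of size $2^{O(\log^6n)}$ computes one period from $F(a)$.
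Connect its outputs to the circuit estimator. The bits of $a$ occupy fixed
coordinates of $x_k$, and the estimate is within less than $1/2$ of each.
Rounding these coordinates recovers $a$, with total size
$O(\sigma)+2^{O(\log^6n)}$. \qed

\end{document}
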